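# Finding Large Stable Matchings in PhD Markets with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the three-sided PhD market of Mordig, Della Vecchia, Cesa-Bianchi and Schölkopf. Students rank advisors and co-advisors separately, professors rank only students, and all advisor pairs are compatible. When preferences have ties, their algorithm returns a (weakly) stable matching that may have only a third of the size of the largest one. We give a linear-time algorithm that always reaches one half, for arbitrary quotas. Unless P = NP, no polynomial-time algorithm guarantees a better constant, even if only co-advisors have ties. In $n$-sided markets our guarantee is $2/(n+1)$, whereas the earlier algorithm can fall to $1/n$. For odd $n$ this is optimal unless P = NP. For even $n$ we prove optimality under the additional assumption of the Small Set Expansion Hypothesis. We also answer two questions left open by Mordig et al.: deciding whether a stable matching exists is NP-complete if some advisor pairs are incompatible, and also if pairs may be matched repeatedly but triples may not.

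## 1 Introduction

A centralized matching program has two aims: participants should have no reason to leave their matches, and as many as possible should be matched. Mordig et al. (2021) achieve the first aim for PhD markets, in which each student needs both an advisor and a co-advisor, and for $n$-sided markets that model supply chains. Their main theorem states that the *PhD algorithm* always returns a stable matching. That algorithm breaks ties arbitrarily, and this can conflict with the second aim. In an $n$-sided market it may form one match where a stable matching with $n$ matches exists.

We strengthen their theorem under the same hypotheses. Our *graded PhD algorithm* runs in time linear in the length of the preference lists. It returns a stable matching with at least $2/(n+1)$ times as many matches as any stable matching (Theorems 7 and 10). For the PhD market, and for every odd $n$, a better constant would imply P = NP (Theorems 8 and 12). For even $n$, the matching lower bound also assumes the Small Set Expansion Hypothesis (SSEH). Finally, the existence guarantee fails, and existence becomes NP-complete to decide, in two extensions that Mordig et al. left open (Theorem 9).

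In two-sided markets, stable matchings always exist (Gale and Shapley, 1962). With ties, a largest one can be approximated within $3/2$ (McDermid, 2009; Király, 2013; Paluch, 2014). If only one side has ties, the ratio improves to $1+1/e$ (Lam and Plaxton, 2019). Yanagisawa (2007) proved a lower bound of $4/3$ under the Unique Games Conjecture, a proof of which was recently announced (OpenAI, 2026). Dudycz et al. (2021) proved a lower bound of $3/2$ under SSEH. Our three-sided lower bound uses neither hypothesis, and it needs ties on one side only.

With three sides and general preferences, existence is NP-complete to decide (Ng and Hirschberg, 1991). Danilov (2003) found a tractable case with complete lists, which Mordig et al. extended to incomplete lists. Existence in their setting also follows from the theory of supply chains (Ostrovsky, 2008) and stable flows (Fleiner, 2014). Csáji et al. (2024) solve the three-sided case as a dual market with couples. We therefore claim no novelty for existence or efficiency alone. Our contribution is the size guarantee and its optimality. For $n\ge 3$, we know of no earlier guarantee beyond the trivial $1/n$.

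The closest technique is the edge duplication of Yokoi (2021), developed by Csáji, Király and Yokoi (2022) and Csáji (2023). We take from it the three copies of each pair, their ordering, and the final step of Lemma 6. Our proposal process resembles the preflow algorithm of Cseh et al. (2013). The two-sided guarantee does not transfer as a black box. Fleiner's reduction to two sides also matches every idle middle person internally, so two thirds of the reduced optimum may contain no complete match at all.

## 2 Two-sided matching markets

We first recall the two-sided facts that we use. Each person has a weak order over acceptable partners, and strictly prefers any of them to being single. A matching is *stable* if there is no mutually acceptable pair whose members both strictly prefer each other to their present situation. This is weak stability, the notion used by Mordig et al. We write $\mathrm{OPT}$ for the largest size of a stable matching.

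Let $G$ be a bipartite graph with $N$ vertices on each side, and let $\beta(G)$ be the smallest size of a maximal matching of $G$. Dudycz et al. turn $G$ into a market $B(G)$. Each vertex is indifferent among its neighbors, and ranks last a private partner who accepts nobody else. The stable matchings of $B(G)$ are exactly the maximal matchings of $G$, completed with private partners. Hence
$$\mathrm{OPT}(B(G))=2N-\beta(G). \tag{1}$$

**Proposition 1** (Dudycz et al., 2021). *Assume SSEH. For every $\varepsilon>0$, it is NP-hard to distinguish between $\beta(G)\le(\frac12+\varepsilon)N$ and $\beta(G)\ge(1-\varepsilon)N$.*

We need this result only for markets with an even number of sides.

## 3 Three-sided matching markets

A PhD market has three sides: advisors $S_1$, students $S_2$ and co-advisors $S_3$. Nothing up to Lemma 6 depends on the number of sides, so we work with sides $S_1,\dots,S_n$ for any $n\ge2$.

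Each person $p$ has a quota $q_p\ge1$. A *link* joins a person in $S_k$, its *tail*, to a mutually acceptable person in $S_{k+1}$, its *head*. A pair that may be matched up to $b$ times is represented by $b$ parallel links, between which both persons are indifferent. Let $m$ be the number of links. Each person has one weak order on his outgoing links and another on his incoming links.

A *tuple* is a path of links from $S_1$ to $S_n$. A *matching* $\mu$ is a set of link-disjoint tuples such that each person $p$ lies on at most $q_p$ of them. Its size $|\mu|$ is the number of tuples. We write $e\in\mu$ if the link $e$ lies on a tuple of $\mu$. A person $p$ has a *vacancy* if he lies on fewer than $q_p$ tuples.

**Definition 2.** A path $p_i,e_i,p_{i+1},\dots,e_{j-1},p_j$ of links outside $\mu$, with $i<j$ and $p_k\in S_k$, *blocks* $\mu$ if the following hold.

- (B1) Every interior person has a vacancy.
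- (B2) Either $p_i\in S_1$ has a vacancy, or $p_i$ strictly prefers $e_i$ to one of his outgoing links in $\mu$.
- (B3) Either $p_j\in S_n$ has a vacancy, or $p_j$ strictly prefers $e_{j-1}$ to one of his incoming links in $\mu$.

A matching is *stable* if no path blocks it.

This agrees with the definitions of Mordig et al. For unit quotas, they say that a tuple outside $\mu$ blocks if each of its links is in $\mu$ or blocks the corresponding two-sided matching. Cutting such a tuple at its matched persons yields a blocking path. Conversely, a blocking path extends to a blocking tuple along the current matches of its endpoints. For three sides with quotas, our blocking paths describe their deviations: a student fills a vacancy, changes an advisor, or changes a co-advisor.

### 3.1 Graded PhD algorithm

Each link $e$ has three *copies* $e^0,e^1,e^2$, and we call the superscript the *grade*. Offers travel from left to right, and a higher grade makes an offer more attractive to its receiver.

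Each $p\notin S_n$ orders the copies of his outgoing links in a list $O_p$. He goes through his indifference classes from best to worst. For each class he writes its grade-0 copies and then its grade-1 copies. At the end he appends all grade-2 copies. Each $p\notin S_1$ builds a list $I_p$ of incoming copies in the same way, with grades 0 and 2 exchanged. The construction has three properties.

- (L1) The copies $e^0,e^1,e^2$ occur in this order in the list of the tail, and in the reverse order in the list of the head.
- (L2) If $p$ strictly prefers $e$ to $f$, then $e^1$ precedes every copy of $f$ in his list.
- (L3) If $e^t$ precedes $f^0$ in $O_p$, then either $t=0$, or $t=1$ and $p$ strictly prefers $e$ to $f$. If $e^t$ precedes $f^2$ in $I_p$, then either $t=2$, or $t=1$ and $p$ strictly prefers $e$ to $f$.

During the algorithm, a copy can be *offered* by its tail and *closed* by its head. Some copies are *held*. Let $\mathrm{in}(p)$ and $\mathrm{out}(p)$ count the held copies entering and leaving $p$, with the convention $\mathrm{in}(p)=q_p$ for $p\in S_1$. A person $p\notin S_n$ is *exhausted* once he has offered all of $O_p$.

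> **Algorithm 1: Graded PhD algorithm**
>
> Initially no copy is offered, closed or held. Apply the following steps, in any order, until neither applies.
>
> **Offer.** This applies to $p\notin S_n$ if $p$ is not exhausted and $\mathrm{out}(p)<\min\{\mathrm{in}(p),q_p\}$. He offers the first unoffered copy $e^t$ in $O_p$. If $e^t$ is not closed, it becomes held, and any other held copy of $e$ is released.
>
> **Close.** This applies to $p\notin S_1$ if (i) $\mathrm{in}(p)>q_p$, or (ii) $p\notin S_n$ is exhausted and $\mathrm{in}(p)>\mathrm{out}(p)$. He closes the last unclosed copy in $I_p$. If that copy is held, it is released.
>
> Return the links that have a held copy, joined into tuples in any way.

Throughout, the offered copies form a prefix of $O_p$ and the closed copies form a suffix of $I_p$. A held copy is offered and not closed, and each link has at most one held copy.

**Lemma 3.** *The algorithm stops after at most $6m$ steps and returns a matching $\mu$.*

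*Proof.* We have the invariant $\mathrm{out}(p)\le\min\{\mathrm{in}(p),q_p\}$ for $p\notin S_n$. An Offer step preserves it by its precondition. A Close step of such a person occurs only when $\mathrm{in}(p)>\mathrm{out}(p)$, and it lowers $\mathrm{in}(p)$ by at most one. Close is always well defined, because its precondition implies that $p$ holds an incoming copy, which is unclosed.

Each of the $3m$ copies is offered at most once and closed at most once, which bounds the number of steps. At termination $\mathrm{in}(p)\le q_p$ for every $p$. If a person in a middle side had $\mathrm{out}(p)<\mathrm{in}(p)$, then Close would apply if he were exhausted, and Offer would apply otherwise. Hence $\mathrm{in}(p)=\mathrm{out}(p)$ in the middle sides, and the held links can be joined into tuples that respect the quotas. ∎

From now on, all terms refer to the final state. The next lemma shows that refusals propagate through persons with vacancies.

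**Lemma 4.** *Every person in $S_1$ with a vacancy is exhausted. Moreover, let $p_i,e_i,\dots,e_{j-1},p_j$ be a path of links outside $\mu$ whose interior persons have vacancies. If $e_i^t$ is offered, then $e_{j-1}^t$ is closed, and $p_j$ is not a person in $S_n$ with a vacancy.*

*Proof.* The first statement holds because Offer no longer applies. For the second, we make two observations.

(a) *If $e\notin\mu$, then every offered copy of $e$ is closed.* The last offered copy of $e$ was not released by a later offer, and it is not held. It is therefore closed. By (L1), the other offered copies come after it in the list of the head, so they are closed too.

(b) *If $p$ has a vacancy and has closed a copy, then $p\notin S_n$ and $p$ is exhausted.* The number $\mathrm{in}(p)$ decreases only in Close steps of $p$. If condition (i) had held at his last such step, then $\mathrm{in}(p)\ge q_p$ would hold from then on, and he would have no vacancy. So condition (ii) held.

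Now $e_i^t$ is closed by (a). If $p_{i+1}$ is interior, he is exhausted by (b), so $e_{i+1}^t$ is offered. By induction, $e_{j-1}^t$ is closed. Applying (b) to $p_j$ gives the last claim. ∎

**Lemma 5.** *The matching $\mu$ is stable.*

*Proof.* Suppose that $p_i,e_i,\dots,e_{j-1},p_j$ blocks $\mu$. By (B2), either $p_i$ is exhausted or he has offered a copy of a link that he ranks strictly below $e_i$. In both cases $e_i^1$ is offered, using (L2) in the second case.

By Lemma 4, $e_{j-1}^1$ is closed and the first alternative of (B3) fails. So $p_j$ holds a copy of a link that he ranks strictly below $e_{j-1}$. By (L2), this copy comes after $e_{j-1}^1$ in $I_{p_j}$. It is therefore closed, which is impossible for a held copy. ∎

We now compare $\mu$ with an arbitrary stable matching. Each additional match will be charged to two links of $\mu$.

**Lemma 6.** *For every stable matching $\lambda$, the matching $\mu$ uses at least $2(|\lambda|-|\mu|)$ links.*

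*Proof.* Assume $|\lambda|>|\mu|$. Build a network with a source $\sigma$, a sink $\tau$, and a *person arc* $p^-\to p^+$ for each person $p$. A link from $u$ to $w$ becomes the arc $u^+\to w^-$. Add arcs $\sigma\to p^-$ for $p\in S_1$ and $p^+\to\tau$ for $p\in S_n$. Both matchings are integer flows in this network.

Form their difference as a directed multigraph. An arc on which $\lambda$ exceeds $\mu$ by $x$ gives $x$ *forward* arcs. An arc on which $\mu$ exceeds $\lambda$ by $x$ gives $x$ reversed, or *backward*, arcs. Thus a forward link is in $\lambda$ but not in $\mu$, and a backward link is in $\mu$ but not in $\lambda$. A forward person arc belongs to a person with a vacancy in $\mu$.

By flow decomposition, the multigraph contains $|\lambda|-|\mu|$ arc-disjoint simple paths from $\sigma$ to $\tau$. It suffices to show that each of them contains at least two backward links.

Suppose that such a path $P$ has at most one backward link. On a simple path from $\sigma$ to $\tau$, a backward person arc is both preceded and followed by a backward link. So $P$ has no backward person arc. If $P$ has no backward link either, it is a tuple of links outside $\mu$ through persons with vacancies. This contradicts Lemma 5.

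Hence $P$ has exactly one backward link $e$, with tail $u$ and head $w$, say. Let $e^t$ be its held copy. The path consists of three parts:

1. forward links that start at a person in $S_1$ and end with a link $d$ into $w$, where all persons before $w$ have vacancies;
2. the link $e$, traversed from $w$ to $u$;
3. forward links that start with a link $f$ out of $u$ and end in $S_n$, where all persons after $u$ have vacancies.

The first person of part 1 is exhausted, so Lemma 4 shows that $d^2$ is closed. Since $e^t$ is not closed, it precedes $d^2$ in $I_w$. Lemma 4 applied to part 3 shows that $f^0$ is not offered. Since $e^t$ is offered, it precedes $f^0$ in $O_u$.

By (L3), these two facts force $t=1$. They also show that $u$ strictly prefers $e$ to $f$, and that $w$ strictly prefers $e$ to $d$. But $d,f\in\lambda$ and $e\notin\lambda$. So the single link $e$ blocks $\lambda$, a contradiction. ∎

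**Theorem 7.** *In every three-sided PhD market, with arbitrary ties and quotas, the graded PhD algorithm returns a stable matching of size at least $\mathrm{OPT}/2$.*

*Proof.* The output $\mu$ is stable by Lemma 5. It uses $2|\mu|$ links, so Lemma 6 gives $\mathrm{OPT}-|\mu|\le|\mu|$. ∎

**Running time.** Given sorted preferences, the lists $O_p$ and $I_p$ are built in linear time. We keep a pointer into each list, the counters $\mathrm{in}$ and $\mathrm{out}$, and a queue of persons to whom a step may apply. A step affects only two persons and takes constant time. By Lemma 3, the total time is $O(m+\sum_k|S_k|)$.

**Optimality.** The constant in Theorem 7 cannot be improved. The proof is in Appendix A.

**Theorem 8.** *For every $\varepsilon\in(0,1)$, it is NP-hard, given a three-sided PhD market with unit quotas and an integer $N$, to distinguish between $\mathrm{OPT}\ge(2-\varepsilon)N$ and $\mathrm{OPT}\le(1+\varepsilon)N$. This holds even if advisors and students have strict preferences.*

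**Incompatible advisor pairs and repeated triples.** Mordig et al. ask whether existence becomes NP-complete when some advisors cannot be paired with some co-advisors. They also ask whether stable matchings exist under quotas when pairs may repeat but each triple may be used only once. Hardness is known when students submit general lists of pairs (Ng and Hirschberg, 1991; Csáji et al., 2024), and for couples with consistent preferences (McDermid and Manlove, 2010). Appendix B shows that a very small departure from the tractable model is enough.

**Theorem 9.** *Consider three-sided PhD markets with strict preferences. In each of the following settings a stable matching may fail to exist, and deciding whether one exists is NP-complete.*

1. *Quotas are one, some advisor–co-advisor pairs are incompatible, and each professor belongs to at most one such pair.*
2. *Quotas are at most two, all advisor–co-advisor pairs are compatible, and pairs may be matched repeatedly but triples may not.*

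The first setting already arises from the rule that one professor cannot serve the same student in both roles.

## 4 Multi-sided markets

Lemmas 3 to 6 were proved for any number of sides, and they give our main result.

**Theorem 10.** *Let $n\ge2$. In every $n$-sided market, with arbitrary ties and quotas, the graded PhD algorithm returns a stable matching $\mu$ with*
$$|\mu|\ \ge\ \frac{2}{n+1}\,\mathrm{OPT}.$$
*It runs in time linear in the number of persons and links.*

*Proof.* The output uses $(n-1)|\mu|$ links, so Lemma 6 gives $2(\mathrm{OPT}-|\mu|)\le(n-1)|\mu|$. Stability and the running time were shown in Section 3.1. ∎

Arbitrary tie breaking does not achieve this bound.

**Proposition 11.** *For every $n\ge 2$, there is an $n$-sided market with unit quotas and $\mathrm{OPT}=n$ on which the PhD algorithm of Mordig et al. can return a matching of size one.*

*Proof.* Take disjoint tuples $P_1,\dots,P_n$, and let $p_k$ be the member of $P_k$ in $S_k$. Add the links of the diagonal tuple $(p_1,\dots,p_n)$, and let everybody be indifferent among his links. The tuples $P_k$ form a stable matching of size $n$.

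If ties are broken in favor of diagonal links, the diagonal tuple blocks every matching that does not contain it. The algorithm must therefore output this tuple, which meets every other tuple. ∎

Placing hard markets in series gives the following lower bounds, proved in Appendix C.

**Theorem 12.** *Fix $n\ge2$ and $\delta>0$. In $n$-sided markets with unit quotas, it is NP-hard to approximate $\mathrm{OPT}$ within a factor of*

1. *$\frac{n+1}{2}-\delta$, if $n$ is odd;*
2. *$\frac n2-\delta$, if $n\ge4$ is even;*
3. *$\frac{n+1}{2}-\delta$, if $n$ is even and SSEH holds.*

The case $n=2$ of Theorem 10 and of part 3 above is known. The new cases are those with $n\ge3$.

## 5 Conclusion

In PhD markets with ties, half of the largest stable matching can be secured in linear time, and no better constant is achievable in polynomial time unless P = NP. The corresponding constant for $n$ sides is $2/(n+1)$.

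For even $n\ge4$, our unconditional lower bound on the approximation factor falls short of the upper bound by $1/2$, and we close this gap only under SSEH. Our three-sided hard instances have ties among co-advisors. We leave open the best constant when only students have ties.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.
- G. Csáji (2023). A simple 1.5-approximation algorithm for a wide range of maximum size stable matching problems. arXiv:2304.02558.
- G. Csáji, T. Király and Y. Yokoi (2022). Maximum stable matching with matroids and partial orders. arXiv:2208.09583.
- G. Csáji, D. Manlove, I. McBride and J. Trimble (2024). Couples can be tractable. *IJCAI*; arXiv:2311.00405.
- Á. Cseh, J. Matuschke and M. Skutella (2013). Stable flows over time. *Algorithms* 6.
- V. Danilov (2003). Existence of stable matchings in some three-sided systems. *Math. Social Sciences* 46.
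- S. Dudycz, P. Manurangsi and J. Marcinkowski (2021). Tight inapproximability of minimum maximal matching on bipartite graphs and related problems. *WAOA*.
- U. Feige (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- T. Fleiner (2014). On stable matchings and flows. *Algorithms* 7.
- D. Gale and L. Shapley (1962). College admissions and the stability of marriage. *Amer. Math. Monthly* 69.
- Z. Király (2013). Linear time local approximation algorithm for maximum stable marriage. *Algorithms* 6.
- C.-K. Lam and C. G. Plaxton (2019). A (1+1/e)-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists. *SODA*.
- E. McDermid (2009). A 3/2-approximation algorithm for general stable marriage. *ICALP*.
- E. McDermid and D. Manlove (2010). Keeping partners together. *J. Comb. Optim.* 19.
- M. Mordig, R. Della Vecchia, N. Cesa-Bianchi and B. Schölkopf (2021). Finding stable matchings in PhD markets with consistent preferences and cooperative partners. arXiv:2102.11834.
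- C. Ng and D. Hirschberg (1991). Three-dimensional stable matching problems. *SIAM J. Discrete Math.* 4.
- OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.
- M. Ostrovsky (2008). Stability in supply chain networks. *Amer. Econ. Review* 98.
- K. Paluch (2014). Faster and simpler approximation of stable matchings. *Algorithms* 7.
- R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.
- A. Subramanian (1994). A new approach to stable matching problems. *SIAM J. Comput.* 23.
- H. Yanagisawa (2007). *Approximation algorithms for stable marriage problems.* PhD thesis, Kyoto University.
- Y. Yokoi (2021). An approximation algorithm for maximum stable matching with ties and constraints. arXiv:2107.03076.

## A Missing proofs

A *Label Cover* instance consists of a biregular bipartite multigraph $(U,V,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling gives each vertex of $V$ a label in $\Sigma$ and each vertex of $U$ a label in $\Sigma'$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $v$ to the label of $u$.

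We use the following standard theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *For every $\eta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$ fraction.*

From it we derive a selection problem. The coordinate sets in the proof come from Feige's reduction for maximum coverage.

**Lemma 13.** *Fix $\varepsilon\in(0,1)$. Given a set $Z$ of size $N$ and nonempty families $\mathcal F_1,\dots,\mathcal F_N$ of subsets of $Z$, it is NP-hard to distinguish between the following cases.*

- *Yes: one can pick one set from each family so that the union has at most $\varepsilon N$ elements.*
- *No: whenever one set is picked from each of at least $\varepsilon N$ families, the union has more than $(1-\varepsilon)N$ elements.*

*Proof.* Put $h=\lceil1/\varepsilon\rceil$ and $\gamma=\varepsilon^2/8$. Choose positive integers $j,r$ with
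$$(1-1/h)^j<\varepsilon/2,\qquad(1-\gamma)^r<\varepsilon,$$
and take a Label Cover instance with $\eta<\gamma/j^2$.

A *fork* is an ordered pair of edges $e=(u,v)$, $e'=(u,v')$ with the same endpoint in $U$; we allow $e=e'$. Its *tips* are $v$ and $v'$. A *solution* of the fork is a pair $(\ell,\ell')$ with $\pi_e(\ell)=\pi_{e'}(\ell')$, and it *uses* $\ell$ at $v$ and $\ell'$ at $v'$. If some fork has no solution, the instance is not satisfiable, and we output the No instance $N=1$, $\mathcal F_1=\{Z\}$.

Otherwise let $Z=V\times\{1,\dots,h\}^{\Sigma}$, and define
$$Z_{v,\ell}=\{(v,x)\in Z: x_\ell=1\}.$$
We create one family for each sequence of $r$ forks. For every way to choose a solution of each of these forks, the family contains the union of the sets $Z_{v,\ell}$ over all uses of a label $\ell$ at a vertex $v$. The construction has polynomial size. We first verify the two cases in terms of fractions of families and of elements.

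Suppose that a labeling satisfies all edges. It solves every fork. The corresponding sets all lie in $\bigcup_v Z_{v,\ell(v)}$, where $\ell(v)$ is the label of $v$. This is a $1/h\le\varepsilon$ fraction of $Z$.

Now suppose that no labeling satisfies more than an $\eta$ fraction. Pick sets from at least an $\varepsilon$ fraction of the families, and fix solutions that generate them. Let $\Lambda(v)$ be the set of labels used at $v$. Let $\Phi$ be the set of forks occurring in the sequences of these families. If $\Phi$ is a $\phi$ fraction of all forks, then $\phi^r\ge\varepsilon$, so $\phi>1-\gamma$.

Let $V'=\{v:|\Lambda(v)|\le j\}$. We claim that $|V'|<(\varepsilon/2)|V|$, and suppose otherwise. A uniformly random fork consists of a uniform $u\in U$ and two independent uniform edges at $u$. By regularity and the Cauchy–Schwarz inequality, both tips lie in $V'$ with probability at least $(\varepsilon/2)^2=2\gamma$. So at least a $\gamma$ fraction of all forks lie in $\Phi$ and have both tips in $V'$.

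Label each $v$ by a uniform element of $\Lambda(v)$. Independently, label each $u$ by $\pi_{e'}(\ell')$, where $e'=(u,v')$ is a uniform edge at $u$ and $\ell'$ is a fresh uniform element of $\Lambda(v')$. Use an arbitrary label when a set is empty. A uniform edge $e=(u,v)$ and the edge $e'$ chosen by $u$ form a uniform fork. Each fork in $\Phi$ has a solution in $\Lambda(v)\times\Lambda(v')$. Hence $e$ is satisfied with probability at least $\gamma/j^2>\eta$. This contradiction proves the claim.

For $v\notin V'$, the picked sets cover a fraction $1-(1-1/h)^{|\Lambda(v)|}>1-\varepsilon/2$ of the elements with first coordinate $v$. They therefore cover more than a $(1-\varepsilon/2)^2>1-\varepsilon$ fraction of $Z$.

Finally, if there are $N_1$ families and $N_2$ elements, take $N_2$ copies of each family and $N_1$ copies of each element. Both numbers become $N=N_1N_2$. The Yes case is preserved. So is the No case, because any $\varepsilon N$ copies come from at least $\varepsilon N_1$ original families. ∎

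**Proof of Theorem 8.** Given an instance of Lemma 13, create the following persons, all with quota one.

- For each $z\in Z$: an advisor $a_z$, a student $s_z$ and a co-advisor $c_z$.
- For each family $\mathcal F_i$: a co-advisor $c_i$.
- For each $i$ and $X\in\mathcal F_i$: a student $s_{i,X}$ and an advisor $a_{i,X}$.

The links and preferences are as follows.

- Student $s_{i,X}$ ranks the advisors $a_z$ with $z\in X$ in any strict order, followed by $a_{i,X}$. His only co-advisor is $c_i$.
- Advisor $a_z$ ranks the students $s_{i,X}$ with $z\in X$ in any strict order, followed by $s_z$.
- Student $s_z$ is linked only to $a_z$ and $c_z$.
- Co-advisor $c_i$ is indifferent among the students $s_{i,X}$.

There are no other links. Only the co-advisors $c_i$ have ties.

*The No case.* Let $\mu$ be stable. Every $a_z$ is matched, since otherwise $(a_z,s_z,c_z)$ blocks. Every $c_i$ is matched, since otherwise $(a_{i,X},s_{i,X},c_i)$ blocks for any $X\in\mathcal F_i$. Let $D$ be the set of $z$ such that $a_z$ is matched with $s_z$. Then $|\mu|=N+|D|$.

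Of the $N$ triples that contain some $c_i$, exactly $N-|D|$ contain an advisor $a_z$. The other $|D|$ have the form $(a_{i,X},s_{i,X},c_i)$, with distinct indices $i$. For each of these we have $X\cap D=\emptyset$, because $z\in X\cap D$ would make the link from $a_z$ to $s_{i,X}$ blocking.

So there are $|D|$ sets from distinct families whose union has at most $N-|D|$ elements. In the No case this is impossible when $|D|\ge\varepsilon N$. Hence $\mathrm{OPT}<(1+\varepsilon)N$.

*The Yes case.* Pick $X_i\in\mathcal F_i$ with $|\bigcup_iX_i|\le\varepsilon N$. Take a stable matching of the two-sided market between the students $s_{i,X_i}$ and all advisors. Each of these students is matched in it, since he has a private advisor. Add $c_i$ to the pair containing $s_{i,X_i}$, and match every remaining $a_z$ with $s_z$ and $c_z$. At least $(1-\varepsilon)N$ advisors $a_z$ remain, so the size is at least $(2-\varepsilon)N$.

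We check that no path blocks. A blocking path cannot end at $c_i$, who is matched and indifferent. If it ended at $c_z$, it would have to start at $a_z$, who is matched and ranks $s_z$ last. It cannot end at $s_z$, who has only one incoming link. So it would be a single link from an advisor to a student $s_{i,X_i}$, and the stability of the two-sided matching excludes this. ∎

## B Incompatible advisor pairs and repeated triples

In these two extensions, stability must be stated for triples. A mutually acceptable, compatible triple $(a,s,c)\notin\mu$ *blocks* $\mu$ if both of the following hold.

- Student $s$ has a vacancy, or is willing to give up one of his triples for it.
- Each of $a$ and $c$ belongs to the triple given up, has a vacancy, or prefers $s$ to one of his students.

Mordig et al. consider both lexicographic and componentwise comparison of pairs, and our proof covers both. We use only two facts. A student is willing to give up a triple if exactly one supervisor changes and that change is an improvement. He is never willing unless the new pair is lexicographically better, with the advisor compared first.

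**Proof of Theorem 9.** Both problems are in NP, since all triples can be checked. We reduce from satisfiability. Following Subramanian (1994), we view stable matchings as consistent states of a circuit with feedback.

A *wire* is a professor who accepts at most two students. He ranks his *writer* first and his *reader*, if he has one, second. The wire has value 1 if the writer occupies all of its spots, and value 0 otherwise. Wires of quota two will only have readers of quota one. Thus a writer can always claim a spot that he does not yet occupy, and a reader can hold or claim a spot exactly when the value is 0.

Each student is one of three gates. Quotas are one unless stated otherwise.

*Conjunction.* The student has a private advisor and ranks three co-advisors $x\succ y\succ z$. He reads $x$ and $y$ and writes $z$. His only stable outcome is the best co-advisor available to him, so $z=x\wedge y$. Omitting $y$ gives a *copy* gate, with $z=x$.

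*Inverter.* The student accepts one advisor $a$, which he reads, and one co-advisor $z$, which he writes. In a stable matching he is matched exactly when $a=0$. So $z=\neg a$.

*Switch.* The student ranks advisors $a_1\succ a_2$ and co-advisors $c_1\succ c_2$. He reads $c_1$ and writes $a_1$, $a_2$ and $c_2$. Write $ij$ for his triple with $a_i$ and $c_j$.

- In setting 1, the pair $(a_1,c_2)$ is incompatible. The student can always claim $22$, and this is his only option if $c_1=1$. If $c_1=0$, he improves from $22$ to $21$ and from $21$ to $11$. So his only stable outcome is $\{11\}$ if $c_1=0$, and $\{22\}$ if $c_1=1$.
- In setting 2, the student, $a_1$ and $c_2$ have quota two. With fewer than two triples, he can add $12$ or, if he already has it, $22$. If $c_1=1$, he must therefore have $\{12,22\}$. If $c_1=0$, his feasible sets of two triples are $\{11,12\}$, $\{11,22\}$, $\{12,21\}$ and $\{12,22\}$. The last three are blocked by the replacements $22\to12$, $21\to11$ and $22\to21$, respectively. So he must have $\{11,12\}$.

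In both settings the values satisfy $a_1=\neg c_1$ and $a_2=c_2=c_1$.

Every stable matching therefore gives wire values that satisfy all gate equations. Conversely, given such values, assign each student the outcome described above. This respects the quotas. It also gives each student his lexicographically best available triple or triples, so the matching is stable.

Attach inverters to $a_1$ and $a_2$, and a copy gate to $c_2$. The result is a *splitter*: it reads a co-advisor wire of value $x$ and writes three co-advisor wires of quota one, with values $x$, $x$ and $\neg x$. Splitters and conjunctions can evaluate any Boolean formula with at most one reader per wire.

Given a formula $\varphi$, create one splitter per variable and feed one of its positive outputs back as its input. Both values are then consistent, and the other positive output serves as the variable. Compute $\neg\varphi$ from these wires. Finally, use a splitter and a conjunction to impose
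$$y=\neg y\wedge\neg\varphi$$
on a new wire $y$. This equation has a solution exactly when $\varphi$ is true. So the market has a stable matching if and only if $\varphi$ is satisfiable.

In setting 1, the incompatible pairs $(a_1,c_2)$ of different switches are disjoint. No student other than the switch lists both members of such a pair, so the other gates are unaffected. ∎

## C Multi-sided markets

Call a market with unit quotas *anchored of width $N$* if $N$ persons in its first side and $N$ persons in its last side are designated as *anchors*, with the following property. Each anchor $p$ lies on a tuple $T_p$ that contains no other anchor, and every tuple that meets $T_p$ contains $p$. Every stable matching then matches all anchors, because $T_p$ blocks whenever $p$ is unmatched.

The market of Theorem 8 is anchored, with anchors $a_z$ and $c_i$. The market $B(G)$ of Section 2 is anchored, with the vertices of $G$ as anchors.

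**Lemma 14.** *Let $B_1,\dots,B_r$ be anchored markets of width $N$, where $B_i$ has $d_i+1\ge 2$ sides. One can construct in polynomial time a market $B$ with unit quotas and $n=1+\sum_id_i$ sides such that*
$$\mathrm{OPT}(B)=\sum_{i=1}^r\mathrm{OPT}(B_i)-(r-1)N.$$

*Proof.* Place the markets one after another. Identify the anchors in the last side of $B_i$ bijectively with those in the first side of $B_{i+1}$. Such a person takes his incoming links from $B_i$ and his outgoing links from $B_{i+1}$, with their preferences.

For $i>1$, give each non-anchor in the first side of $B_i$ a private path of new persons leading to him from $S_1$. For $i<r$, give each non-anchor in the last side of $B_i$ a private path leading from him to $S_n$.

A matching $\mu$ of $B$ restricts to matchings $\mu_i$ of the $B_i$. Conversely, matchings $\mu_i$ that match all anchors combine into a matching $\mu$ of $B$. Each shared anchor merges two tuples, so
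$$|\mu|=\sum_i|\mu_i|-(r-1)N.$$

A stable matching of $B$ matches every anchor $p$. Otherwise, the one or two tuples $T_p$, extended by private paths, would form a tuple of unmatched persons. It remains to show that, when all anchors are matched, $\mu$ is stable if and only if every $\mu_i$ is stable.

A path that blocks $\mu_i$ also blocks $\mu$, once each unmatched endpoint is extended along his private path, if he has one.

Conversely, take a path that blocks $\mu$. It has no anchor in its interior, so it contains links of at most one $B_i$. A link on a private path is the only outgoing link of its tail and the only incoming link of its head. Nobody can therefore strictly prefer it to a current link. It follows that the blocking path contains a private path either entirely or not at all, and that it continues through the unmatched owner of that path into $B_i$. Deleting the private paths leaves a path that blocks $\mu_i$. ∎

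**Proof of Theorem 12.** Let $H$ be the three-sided market of Theorem 8.

For part 1, apply Lemma 14 to $r=(n-1)/2$ copies of $H$. In the Yes case $\mathrm{OPT}\ge(r+1-r\varepsilon)N$, and in the No case $\mathrm{OPT}\le(1+r\varepsilon)N$. The ratio tends to $r+1=(n+1)/2$ as $\varepsilon\to0$.

For part 2, take $r=(n-2)/2$ copies of $H$ and one market $B(G)$, where $G$ is a perfect matching with $N$ edges. By (1), this last market has optimum $N$. The same two bounds hold, and now $r+1=n/2$.

For part 3, take $n-1$ copies of $B(G)$, with $G$ as in Proposition 1. By (1) and Lemma 14,
$$\mathrm{OPT}=nN-(n-1)\beta(G).$$
This is at least $\bigl(\frac{n+1}{2}-(n-1)\varepsilon\bigr)N$ in one case and at most $\bigl(1+(n-1)\varepsilon\bigr)N$ in the other.

In each part, a sufficiently small $\varepsilon$ gives the stated factor. ∎
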